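# Tight Limits of Convex Relaxation for Joint Beamforming and Power Control in Uniformly Quasi-Invertible MISO Networks with a Total Power Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-invertibility makes weighted sum rate maximization convex once the beamformers are fixed. We determine how much of this survives when the beamformers are also optimized. The setting is a multiple-input single-output (MISO) network with $L$ users, $N$ antennas per transmitter, and one total power constraint. The network is assumed *uniformly quasi-invertible*: the condition holds for every combination of linear minimum mean square error (LMMSE) beams.

A linear program, of polynomial size for fixed $N$, then attains a fraction $1/N$ of the optimum, less $2\log(3NL)$ per unit weight. The factor $N$ is optimal in two senses. Time sharing can increase the common rate by a factor arbitrarily close to $N$. Under the Unique Games Conjecture, every smaller factor is NP-hard to attain, even with an additive loss of the same order. If quasi-invertibility holds only for LMMSE beams computed from a common power vector, this hardness extends to every factor below $2^{N-1}$. Finally, alternating exact power control with LMMSE updates can lose a factor arbitrarily close to $L$ on uniformly quasi-invertible networks with two antennas.

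**Index Terms:** Beamforming, convex relaxation, quasi-invertibility, nonnegative matrix theory, time sharing, hardness of approximation.

## I. Introduction

Weighted sum rate maximization is a basic design problem for links that share spectrum. It is NP-hard with single antennas [1], and several related beamforming problems are NP-hard as well [2]. General global methods, such as [3], come with no polynomial bound on the running time. This motivates the search for conditions under which the problem is tractable.

One such condition is the quasi-invertibility of a nonnegative gain matrix, which makes power control convex in the rate domain [4], [5]. Cavalcante, Piotrowski, and Stańczak [6] give related conditions, based on inverse Z-matrices, for more general interference models. At high signal-to-noise ratio, Geng *et al.* [7] describe single-antenna power control by polyhedra in the logarithms of the powers. Yi and Caire [8] identify a regime in which the union of these polyhedra is convex.

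Lai, Zheng, Lee, and Tan [9] apply quasi-invertibility to MISO cognitive radio networks. They merge all constraints into one power constraint and pass to a dual single-input multiple-output (SIMO) network. Their Algorithm 3 alternates convex power control with LMMSE beamforming and is presented as optimal for the joint design. The joint rate region, however, is a union of fixed-beamformer regions. Convexity of each of them leaves open how far the union is from convex, and how well it can be optimized.

This paper answers both questions, up to an additive term independent of the channels and the power, for uniformly quasi-invertible networks with one total power constraint. To our knowledge, neither an approximation factor independent of $L$ nor a matching lower bound was known for the joint problem under quasi-invertibility. The contributions are as follows.

- A linear program approximates the joint rate region within a factor $N$ and $O(\log(NL))$ nats per user (Theorem 1).
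- No convex set approximates the region within a smaller factor (Theorem 2). Under the Unique Games Conjecture (UGC) [10], no polynomial-time algorithm attains a smaller factor unless $\mathrm P=\mathrm{NP}$ (Theorem 3).
- Suppose quasi-invertibility holds only for LMMSE beams computed from a common power vector, which is the form of the updates in [9]. Then, under the UGC, every factor below $2^{N-1}$ is NP-hard to attain (Theorem 4).
- With exact power control and a matched-filter start, the alternation of [9] has worst-case ratio exactly $L$, already on uniformly quasi-invertible two-antenna networks (Theorem 5).

A proof of the UGC is given in the recent preprint [11]. We keep it as an explicit hypothesis, and only Theorems 3 and 4 depend on it. The lower bounds apply to the formulation in [9], which includes a single power constraint as a special case. They do not affect its results for fixed beamformers.

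Section II sets up the model. Section III develops the relaxation, and Section IV gives the lower bounds. Section V treats the alternating algorithm, and Section VI concludes. Proofs are collected in the Appendix.

*Notation:* Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $[L]=\{1,\dots,L\}$. Inequalities between vectors or matrices are entrywise. We write $(\cdot)^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, $\mathbf e_k$ for a coordinate vector, and $\mathbf 1_A$ for the indicator vector of $A$.

## II. MISO System Model and Quasi-Invertibility

### A. System Formulation

Let $\mathbf h_{ji}\in\mathbb C^N$ be the channel from transmitter $i$ to receiver $j$, with $\mathbf h_{ii}\ne\mathbf 0$. Interference is treated as noise, the noise variances are one, and the total power is at most $P$. Other noise variances and positive power weights can be absorbed into the channels.

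For fixed beamformers, the MISO network and the reversed SIMO network achieve the same signal-to-interference-plus-noise ratios (SINRs) under the same total power. The powers of one are obtained from those of the other by solving a linear system [12]. We therefore work in the SIMO network, with powers $\mathbf q\ge\mathbf 0$ satisfying $\sum_{j=1}^Lq_j\le P$. The noise is given index $0$ and power $q_0=1$.

A beam $\mathbf u$ of user $i$ is normalized by $\mathbf h_{ii}^\dagger\mathbf u=1$. Put
$$c_{i0}(\mathbf u)=\|\mathbf u\|^2,\qquad c_{ii}(\mathbf u)=0,\qquad c_{ij}(\mathbf u)=|\mathbf h_{ji}^\dagger\mathbf u|^2\quad(j\ne 0,i).$$
The SINR of user $i$ is $q_i/\sum_{j=0}^Lc_{ij}(\mathbf u)q_j$. With $\boldsymbol\Sigma_i=\mathbf I+\sum_{j\in[L]\setminus\{i\}}q_j\mathbf h_{ji}\mathbf h_{ji}^\dagger$, the minimum of the denominator and the LMMSE beam attaining it are
$$E_i(\mathbf q)=\frac1{\mathbf h_{ii}^\dagger\boldsymbol\Sigma_i^{-1}\mathbf h_{ii}},\qquad \mathbf u_i(\mathbf q)=E_i(\mathbf q)\,\boldsymbol\Sigma_i^{-1}\mathbf h_{ii}.\tag{1}$$
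Write $\gamma_i(\mathbf q)=q_i/E_i(\mathbf q)$. The beam $\mathbf u_i(\mathbf 0)$ is the matched filter.

### B. Problem Formulation

The rate region $\mathcal R$ consists of all $\mathbf r\ge\mathbf 0$ such that, for some feasible $\mathbf q$, $r_i\le\log(1+\gamma_i(\mathbf q))$ for every $i$. For weights $\mathbf w\ge\mathbf 0$ with total $W=\sum_iw_i$, the joint problem is
$$R^\star=\max_{\mathbf r\in\mathcal R}\mathbf w^\top\mathbf r.\tag{2}$$

For beams $\mathbf U=(\mathbf u_1,\dots,\mathbf u_L)$, define the positive $L\times L$ matrix $\mathbf C$ by
$$C_{ij}(\mathbf u_i)=c_{ij}(\mathbf u_i)+c_{i0}(\mathbf u_i)/P.$$
This is the dual matrix in [9, eq. (22)]. We call $\mathbf U$ *quasi-invertible* if $\tilde{\mathbf C}=(\mathbf I+\mathbf C)^{-1}\mathbf C$ exists and is nonnegative. By [9, eq. (34)], this is equivalent to the primal condition $\tilde{\mathbf B}_\theta\ge0$ used there.

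**Definition 1:** A network is *uniformly quasi-invertible* if $(\mathbf u_1(\mathbf q^{1}),\dots,\mathbf u_L(\mathbf q^{L}))$ is quasi-invertible for all $\mathbf q^{1},\dots,\mathbf q^{L}\in\mathbb R_{\ge0}^L$. It is *synchronously quasi-invertible* if this holds whenever $\mathbf q^{1}=\dots=\mathbf q^{L}$.

For $N=1$, both notions reduce to the condition in [4], [5]. Our relaxation uses only the following consequence. It is a form of the classical path-product property of inverse M-matrices [13], and a finite-power analogue of the condition in [8].

**Lemma 1:** If $\mathbf U$ is quasi-invertible, then $C_{ij}C_{jk}\le(1+C_{jj})C_{ik}$ for all $i,j,k\in[L]$.

See Appendix A.

## III. Convex Relaxation for the Joint Design

Let $\mathcal S_i$ be the family of sets $S\subseteq[L]\setminus\{i\}$, including the empty set, for which $(\mathbf h_{ai})_{a\in S}$ is linearly independent. For $S\in\mathcal S_i$, decompose
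$$\mathbf h_{ii}=\sum_{a\in S}\lambda_a\mathbf h_{ai}+\mathbf f,\qquad \mathbf f\perp\mathbf h_{ai}\quad(a\in S).\tag{3}$$
Set $\kappa_{iSa}=|\lambda_a|^2$ for $a\in S$ and $\kappa_{iS0}=\|\mathbf f\|^2$. At most $N$ of these numbers are nonzero.

If $\mathbf f\neq\mathbf 0$, we call $\mathbf f/\|\mathbf f\|^2$ a *zero-forcing beam* of user $i$. It is the limit of $\mathbf u_i(s\mathbf 1_S)$ as $s\to\infty$. Let $\mathcal Z_i$ be the set of zero-forcing beams of user $i$ with $\|\mathbf z\|^2\le P$.

Say that $\mathbf z\in\mathcal Z_i$ *witnesses* $a\in S\cup\{0\}$ if
$$N^2\kappa_{iSa}\,c_{ia}(\mathbf z)\ge1.\tag{4}$$
Let $\Lambda_{iS}$ be the set of witnessed indices, so that $|\Lambda_{iS}|\le N$. Every $\mathbf z\in\mathcal Z_i$ witnesses at least one index for each $S$, because (3) gives
$$1=\mathbf h_{ii}^\dagger\mathbf z\le\sum_{a\in S\cup\{0\}}\sqrt{\kappa_{iSa}c_{ia}(\mathbf z)}.$$

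With $y_0=0$, the relaxation is the linear program
$$\begin{aligned}
\underset{\mathbf d\ge\mathbf 0,\ \mathbf y\in\mathbb R^L}{\text{maximize}}\quad&\mathbf w^\top\mathbf d\\
\text{subject to}\quad&d_i\le\sum_{a\in\Lambda_{iS}}\big[\log(2N^2\kappa_{iSa})+y_i-y_a\big],&&i\in[L],\ S\in\mathcal S_i,\\
&y_i\le\log P,&&i\in[L].
\end{aligned}\tag{5}$$

The variable $y_i$ is a log-power. For the worst $S$, the rate of user $i$ is close to the *largest* bracket in (5), and this maximum is the source of nonconvexity. Quasi-invertibility allows small powers to be raised, at little cost, until every bracket is nonnegative. The maximum can then be replaced by the sum, which loses a factor of at most $N$.

**Theorem 1:**

1. In any network, if $(\mathbf d,\mathbf y)$ is feasible in (5), then the powers $\mathbf q=e^{\mathbf y}/L$ with LMMSE beams achieve $r_i\ge d_i/N-\log(2N^2L^2)$ for all $i$.
2. In a uniformly quasi-invertible network, every $\mathbf r\in\mathcal R$ has a feasible $(\mathbf d,\mathbf y)$ with $d_i\ge r_i-\log(4N)$ for all $i$.

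The proof, in Appendix C, uses the following description of the LMMSE receiver by at most $N$ interferers.

**Lemma 2:** Let $\mathbf q>\mathbf 0$, $i\in[L]$, and $E=E_i(\mathbf q)$.

1. Some $S\in\mathcal S_i$ satisfies $\kappa_{iSa}\le Lq_a/E$ for all $a\in S\cup\{0\}$.
2. Some zero-forcing beam $\mathbf z$ satisfies $\|\mathbf z\|^2\le NE$ and $c_{ij}(\mathbf z)q_j\le4NE$ for all $j\in[L]$.

See Appendix B.

**Corollary 1:** Let the network be uniformly quasi-invertible, and put $\Delta=2\log(3NL)$. For every $\mathbf r$ in the convex hull of $\mathcal R$, the vector with entries $\max\{r_i/N-\Delta,0\}$ lies in $\mathcal R$. For fixed $N$ and rational data, a design of weighted sum rate at least $R^\star/N-W\Delta$ can be computed in polynomial time.

See Appendix D.

## IV. Lower Bounds from Nested Networks

### A. Nested Networks

In all our constructions, quasi-invertibility follows from one criterion.

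**Lemma 3:** Let $P\ge1$. Suppose that the beams $\mathbf U$ satisfy, for all $i,j,k\in[L]$,
$$c_{ij}\le c_{i0}\le\frac1{6L},\qquad c_{ij}c_{jk}>0\ \Longrightarrow\ c_{ik}\in\{c_{ij},c_{jk}\}.$$
Then $\tilde{\mathbf C}\ge\mathbf C/2$, so $\mathbf U$ is quasi-invertible.

See Appendix E.

**Definition 2:** An *$N$-fold nested system* gives each user $i$ a weight $w_i\ge0$ and pairwise disjoint, possibly empty, classes $K_{i1},\dots,K_{iN}\subseteq[L]\setminus\{i\}$. Whenever $j\in K_{ik}$, all classes of $j$ must be contained in $K_{ik}$. A set $A$ of users is *admissible* if each $i\in A$ has a class disjoint from $A$. The largest weight of an admissible set is denoted by $\nu$.

The associated network has $g=3L$ and
$$\mathbf h_{ii}=g\mathbf 1,\qquad \mathbf h_{ji}=\mathbf e_k\ \text{ if }j\in K_{ik},\qquad\mathbf h_{ji}=\mathbf 0\ \text{ for all other }j\ne i.\tag{6}$$

**Lemma 4:** For every $P\ge1$, the network (6) is uniformly quasi-invertible, and $(\log P)\mathbf 1_A\in\mathcal R$ for every admissible $A$. Moreover,
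$$\nu\log P\le R^\star\le\nu\log P+W\log(1+Ng^2).\tag{7}$$

See Appendix F.

### B. The Gain of Time Sharing

**Theorem 2:** Let $N\ge2$ and $H\ge1$. There is an $N$-antenna network, uniformly quasi-invertible for every $P\ge1$, in which
$$\max_{\mathbf r\in\mathcal R}\min_ir_i\le\frac{\log P}{H}+O(1),\qquad \max_{\mathbf r\in\operatorname{conv}\mathcal R}\min_ir_i\ge\frac{N\log P}{H+N-1}.$$
The term $O(1)$ is independent of $P$.

See Appendix G. The ratio $NH/(H+N-1)$ tends to $N$ as $H$ grows. Hence no convex set of vectors $\mathbf d$, however it is described, can approximate $\mathcal R$ as in Theorem 1 with a factor below $N$ and additive terms independent of $P$.

### C. Hardness of Approximation

**Lemma 5:** Assume the UGC. For every $N\ge2$ and $\varepsilon\in(0,1/2)$ there is a constant $H$ such that it is NP-hard to distinguish $\nu\ge N-\varepsilon$ from $\nu\le1+\varepsilon$ for $N$-fold nested systems with rational weights of total $H$.

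The proof, in Appendix H, places the subcube test of Bansal and Khot [14], in the form used by Svensson [15], at every node of a tree.

**Theorem 3:** Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Fix $N\ge2$, $1\le\alpha<N$, and $c>0$. No polynomial-time algorithm finds a design of weighted sum rate at least
$$R^\star/\alpha-cW\log L\tag{8}$$
for all uniformly quasi-invertible $N$-antenna networks and rational weights. This holds even for the networks (6) with $P$ bounded by a polynomial in $L$.

See Appendix I. Under these assumptions, the factor in Corollary 1 is therefore optimal among all polynomial-time algorithms.

### D. Synchronous Quasi-Invertibility

Synchronous quasi-invertibility already makes every power control step after an LMMSE update convex. For $N\ge3$, it nevertheless cannot replace the uniform condition in Corollary 1.

**Theorem 4:** Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Fix $N\ge2$, $1\le\alpha<2^{N-1}$, and $c>0$. No polynomial-time algorithm attains (8) for all synchronously quasi-invertible $N$-antenna networks and rational weights.

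See Appendix J.

## V. Worst Case of Alternating Beamforming and Power Control

Let $R(\mathbf U)$ be the largest weighted sum rate with the beams fixed at $\mathbf U$. With one power constraint and an exact inner loop, Algorithm 3 of [9] repeats two steps:

1. Choose dual powers $\mathbf q^{(n)}$ that attain $R(\mathbf U^{(n)})$.
2. Set $\mathbf U^{(n+1)}=(\mathbf u_1(\mathbf q^{(n)}),\dots,\mathbf u_L(\mathbf q^{(n)}))$.

**Theorem 5:**

1. In any network, the matched-filter start gives $R(\mathbf U^{(n)})\ge R^\star/L$ for all $n$.
2. For every $L\ge2$ and $\eta\in(0,1)$, there are a uniformly quasi-invertible two-antenna network, weights in $[1,1+\eta]$, and a set $\mathcal B$ of starts from which every iterate is quasi-invertible and satisfies
$$R(\mathbf U^{(n)})\le(1+2\eta)R^\star/L.$$
The set $\mathcal B$ contains the matched filters. It contains independent isotropic random beams with probability at least $1-\eta$.

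See Appendix K. On the same networks, Corollary 1 guarantees asymptotically half of the optimum as $P\to\infty$.

## VI. Conclusions

Under uniform quasi-invertibility and one total power constraint, the joint rate region is convex up to a factor $N$ and a logarithmic additive gap. The factor cannot be reduced. Under the UGC it is also the approximation threshold, allowing a gap of that order. The exact convexity known for single antennas thus extends to beamforming only approximately, and alternating optimization does not attain the best possible guarantee.

We have not determined whether the additive gap can be removed, or whether the relaxation extends to interference temperature constraints. The exact threshold under the synchronous condition also remains open.

## Appendix

### A. Proof of Lemma 1

Let $\mathbf x>\mathbf 0$ be the Perron vector of $\mathbf C$, with eigenvalue $\rho$. Then $\tilde{\mathbf C}\mathbf x=\frac{\rho}{1+\rho}\mathbf x$, so the nonnegative matrix $\tilde{\mathbf C}$ has spectral radius below one. Since $\mathbf I+\mathbf C=(\mathbf I-\tilde{\mathbf C})^{-1}$, we get $\mathbf C=\sum_{n\ge1}\tilde{\mathbf C}^n$.

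Thus $C_{ik}$ is the total weight of walks of positive length from $i$ to $k$, with arc weights $\tilde{\mathbf C}$. Let $\omega$ be the total weight of walks from $i$ whose first visit to $j$ at a positive time is their last step. Splitting walks at that visit gives $C_{ij}=\omega(1+C_{jj})$ and $C_{ik}\ge\omega C_{jk}$. Eliminating $\omega$ proves the claim. ∎

### B. Proof of Lemma 2

We use the standard maximal-volume argument (cf. [16]). Given vectors $\mathbf x_j$, choose $S$ to maximize the Gram determinant of $(\mathbf x_a)_{a\in S}$, where the empty determinant is one. The chosen vectors are independent. Let $(\mathbf x^a)_{a\in S}$ be the dual basis of their span, and let $\mathbf x_j^\perp$ be the component of $\mathbf x_j$ orthogonal to that span.

Deleting $a$, replacing $a$ by $j$, and adding $j$ multiply the determinant by $\|\mathbf x^a\|^2$, $|\mathbf x_j^\dagger\mathbf x^a|^2$, and $\|\mathbf x_j^\perp\|^2$, respectively. Hence
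$$\|\mathbf x^a\|\le1,\qquad|\mathbf x_j^\dagger\mathbf x^a|\le1,\qquad\|\mathbf x_j^\perp\|\le1.\tag{9}$$

Let $\mathbf u=\mathbf u_i(\mathbf q)$. For $j\in[L]\setminus\{i\}$, put $\mathbf v_j=\sqrt{q_j}\,\mathbf h_{ji}$ and $\xi_j=\mathbf v_j^\dagger\mathbf u$. By (1),
$$\|\mathbf u\|^2+\sum_j|\xi_j|^2=E,\qquad E\,\mathbf h_{ii}=\mathbf u+\sum_j\xi_j\mathbf v_j.\tag{10}$$

*Part 1.* Take $\mathbf x_j=\mathbf v_j$. In (3) we have $\lambda_a/\sqrt{q_a}=(\mathbf x^a)^\dagger\mathbf h_{ii}$. By (9), (10), and the Cauchy–Schwarz inequality, both $|\lambda_a|/\sqrt{q_a}$ and $\|\mathbf f\|$ are at most
$$\frac1E\Big(\|\mathbf u\|+\sum_j|\xi_j|\Big)\le\sqrt{L/E}.$$

*Part 2.* Take $\mathbf x_j$ to be the projection of $\mathbf v_j$ onto $\mathbf h_{ii}^\perp$. Then $|S|\le N-1$, and $\mathbf h_{ii}$ together with $(\mathbf v_a)_{a\in S}$ is independent. The vector $\mathbf u'=\mathbf u-\sum_{a\in S}\xi_a\mathbf x^a$ satisfies $\mathbf h_{ii}^\dagger\mathbf u'=1$ and $\mathbf v_a^\dagger\mathbf u'=0$ for $a\in S$. By (9) and (10),
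$$\|\mathbf u'\|\le\sqrt{NE},\qquad|\mathbf v_j^\dagger\mathbf u'|\le|\xi_j|+\sum_{a\in S}|\xi_a|\le\sqrt{NE}\quad(j\notin S).$$

The zero-forcing beam $\mathbf z$ for $S$ is the orthogonal projection of $\mathbf u'$ onto the span of $\mathbf h_{ii}$ and $(\mathbf v_a)_{a\in S}$. Thus $\|\mathbf z\|\le\sqrt{NE}$, and
$$|\mathbf v_j^\dagger(\mathbf u'-\mathbf z)|=|(\mathbf x_j^\perp)^\dagger(\mathbf u'-\mathbf z)|\le\|\mathbf u'\|.$$
It follows that $|\mathbf v_j^\dagger\mathbf z|\le2\sqrt{NE}$ for every $j$. ∎

### C. Proof of Theorem 1

*Part 1.* Put $\hat{\mathbf q}=e^{\mathbf y}$. The vector $\mathbf q=\hat{\mathbf q}/L$ is feasible, and $\gamma_i(\mathbf q)\ge\gamma_i(\hat{\mathbf q})/L$ because $E_i$ is monotone. Choose $S$ by Lemma 2(1) at $\hat{\mathbf q}$. Each bracket of the corresponding constraint is at most
$$\log\big(2N^2L\,\gamma_i(\hat{\mathbf q})\big)\le\log(2N^2L^2)+\log(1+\gamma_i(\mathbf q)).$$
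The right side is positive, and there are at most $N$ brackets. This proves Part 1.

*Part 2.* Scaling all powers up does not decrease any SINR. By this and continuity, there is $\mathbf q>\mathbf 0$ with $\max_{j\in[L]}q_j=P$ such that
$$\log(1+\gamma_i(\mathbf q))\ge r_i-\log(8/7)\quad\text{for all }i.\tag{11}$$

Let $i\ne j$, let $\mathbf z$ be any zero-forcing beam of user $i$, and let $\mathbf z'\in\mathcal Z_j$. Both are limits of LMMSE beams, which Definition 1 allows us to choose independently. Also $C_{jj}(\mathbf z')\le1$. Passing to the limit in Lemma 1 gives
$$C_{ij}(\mathbf z)\,C_{jk}(\mathbf z')\le2\,C_{ik}(\mathbf z)\qquad(k\in[L]).\tag{12}$$
Take $i=k$, let $\mathbf z$ be the matched filter, and use $C_{kj}\ge C_{kk}>0$. This gives $C_{jk}(\mathbf z')\le2$ for $k\ne j$, and the same bound holds for $k=j$.

Now raise the powers. Define $\hat q_0=1$ and
$$\psi_j(\mathbf z')=\max_{k\in[L]}C_{jk}(\mathbf z')q_k,\qquad \hat q_j=\max\Big(\{q_j\}\cup\{\tfrac12\psi_j(\mathbf z'):\mathbf z'\in\mathcal Z_j\}\Big).$$
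Then $0<\hat q_j\le P$ for $j\in[L]$. We claim that, for $\mathbf z\in\mathcal Z_i$ and $0\le a\le L$,
$$c_{ia}(\mathbf z)\hat q_a\le\psi_i(\mathbf z)\le2\hat q_i.\tag{13}$$
The second inequality holds by definition. For the first, the case $a=i$ is trivial, and two cases remain.

- If $a=0$, choose $k$ with $q_k=P$. Then $c_{i0}(\mathbf z)\le C_{ik}(\mathbf z)q_k$.
- If $a\ne0,i$, then $C_{ia}(\mathbf z)q_a\le\psi_i(\mathbf z)$. Moreover, (12) gives $\frac12C_{ia}(\mathbf z)\psi_a(\mathbf z')\le\psi_i(\mathbf z)$ for all $\mathbf z'\in\mathcal Z_a$.

Put $\mathbf y=\log\hat{\mathbf q}$. If $\mathbf z$ witnesses $a$, then (4) and (13) give
$$\log(2N^2\kappa_{iSa})+y_i-y_a\ \ge\ \log\frac{2\hat q_i}{\psi_i(\mathbf z)}\ \ge\ 0.\tag{14}$$
So every bracket in (5) is nonnegative.

Set $d_i=\log^+\big(2\gamma_i(\mathbf q)/(5N)\big)$. If $d_i=0$, the constraints of user $i$ hold. Otherwise $\gamma_i(\mathbf q)>N$, and the beam $\mathbf z$ from Lemma 2(2) has $\|\mathbf z\|^2\le NE_i(\mathbf q)<q_i\le P$. Hence $\mathbf z\in\mathcal Z_i$ and $\psi_i(\mathbf z)\le5NE_i(\mathbf q)$. For each $S$, this beam witnesses an index, whose bracket is at least $d_i$ by (14). Thus $(\mathbf d,\mathbf y)$ is feasible.

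Finally, $1+\gamma_i(\mathbf q)\le(1+5N/2)e^{d_i}\le(7N/2)e^{d_i}$. With (11), this gives $r_i\le d_i+\log(4N)$. ∎

### D. Proof of Corollary 1

The feasible set of (5) is convex, so Theorem 1(2) extends to the convex hull of $\mathcal R$. Combining it with Theorem 1(1) gives the factor $N$ and an additive loss of
$$\tfrac1N\log(4N)+\log(2N^2L^2)\le\log(8N^2L^2)=\Delta-\log(9/8).$$

For fixed $N$, the program has $2L$ variables and $O(L^{N+1})$ constraints. The numbers $\kappa_{iSa}$ and the sets $\Lambda_{iS}$ are computed exactly by rational linear algebra.

To obtain a rational program, round every logarithmic constant up by at most $0.01$. After solving it, set $q_j=0$ for powers below $0.01/\|\mathbf h_{jj}\|^2$. For the other users choose rational $q_j$ with $Lq_j\in[e^{y_j-0.02},e^{y_j-0.01}]$. These powers are feasible and have polynomial bit length. The rounding costs at most $0.04<\log(9/8)$ per user in the bound of Theorem 1(1). ∎

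### E. Proof of Lemma 3

Put $\beta=1/(6L)$. The hypotheses give
$$C_{ij}C_{jk}=c_{ij}c_{jk}+\frac{c_{ij}c_{j0}+c_{i0}c_{jk}}P+\frac{c_{i0}c_{j0}}{P^2}\le\beta c_{ik}+\frac{3\beta c_{i0}}P\le3\beta C_{ik}.$$
Summing over $j$ gives $\mathbf C^2\le\mathbf C/2$, and hence $\mathbf C^n\le2^{1-n}\mathbf C$. The Neumann series converges, and
$$\tilde{\mathbf C}=\sum_{n\ge0}\mathbf C^{2n}(\mathbf C-\mathbf C^2)\ge\mathbf C/2.\qquad∎$$

### F. Proof of Lemma 4

Let $Q_{ik}=\sum_{j\in K_{ik}}q_j$. Then $\boldsymbol\Sigma_i$ is diagonal with entries $1+Q_{ik}$. Every LMMSE beam therefore has positive entries summing to $1/g$, so $c_{ij}\le c_{i0}\le g^{-2}\le1/(6L)$. If $c_{ij}c_{jk}>0$, nestedness puts $j$ and $k$ in the same class of $i$, so $c_{ik}=c_{ij}$. Lemma 3 thus applies to every combination of LMMSE beams.

By (1), $\gamma_i(\mathbf q)=g^2q_i\sum_k(1+Q_{ik})^{-1}$. If $A$ is admissible and $\mathbf q=(P/L)\mathbf 1_A$, then $\gamma_i\ge g^2P/L\ge P$ for $i\in A$. This proves $(\log P)\mathbf 1_A\in\mathcal R$ and the lower bound.

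For any feasible $\mathbf q$, put $b_i=1+\min_kQ_{ik}$. Then
$$\log(1+\gamma_i)\le\log(1+Ng^2)+\log^+(q_i/b_i).\tag{15}$$
Each set $A_t=\{i:b_i\le t<q_i\}$ is admissible, because every user in a minimizing class of $i\in A_t$ has power below $t$. Consequently,
$$\sum_iw_i\log^+(q_i/b_i)=\int_1^P\Big(\sum_{i\in A_t}w_i\Big)\frac{dt}t\le\nu\log P.\tag{16}$$
Together, (15) and (16) prove the upper bound. ∎

### G. Proof of Theorem 2

Let the users be the nodes of the complete $N$-ary tree with levels $0,\dots,H-1$. The classes of a node are the subtrees rooted at its children, and the classes of a leaf are empty. Use the network (6).

Given $\mathbf q$, follow a path from the root to a leaf that always enters a class of least total power. If $j$ comes after $i$ on this path, then $q_j<b_i$. The $H$ intervals $[b_i,q_i)$ along the path, some possibly empty, are therefore disjoint subsets of $[1,P]$. One of them has $\log^+(q_i/b_i)\le(\log P)/H$, and (15) gives the first bound.

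For the second bound, let every internal node mark one child, uniformly and independently. Independently choose a level $s_0$, with probability $N/(H+N-1)$ for level $0$ and $1/(H+N-1)$ for each other level. Let $A$ consist of the nodes at levels $s\ge s_0$ whose root path has no marked node at levels $s_0+1,\dots,s$.

The set $A$ is admissible, since it omits the marked subtree of each of its internal nodes. With $\rho=1-1/N$, a node at level $s$ lies in $A$ with probability
$$\frac{N\rho^s+\sum_{k=0}^{s-1}\rho^k}{H+N-1}=\frac N{H+N-1}.$$
Averaging the achievable vectors $(\log P)\mathbf 1_A$ completes the proof. ∎

### H. Proof of Lemma 5

A unique game is a regular bipartite graph on $V\cup V'$ with a permutation $\pi_e$ of $[J]$ on each edge. A labeling $\ell$ satisfies $e=(v,v')$ if $\ell(v)=\pi_e(\ell(v'))$. The value of the game is the largest fraction of edges satisfied by a labeling.

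The UGC states that for every $\zeta\in(0,1/2)$ there is $J$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$ [10], [15]. Replacing $[J]$ by its product with a fixed set, on which the permutations act trivially, preserves the value. So we may assume that $J$ is divisible by any fixed integer.

A *random $\epsilon$-subcube* of $\mathbb Z_N^J$ is obtained from a uniform point $x$ and $\epsilon J$ independent uniform indices. It consists of all points that agree with $x$ outside those indices.

For $f:\mathbb Z_N^J\to\{0,1\}$, the *degree-$D$ influence* of coordinate $a$ is $\sum|\hat f(\chi)|^2$, summed over characters $\chi$ that involve $a$ and at most $D$ coordinates in total. By Parseval's identity, these influences sum to at most $D$. We use the following consequence of the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell, and Oleszkiewicz [17].

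**Theorem 6** ([15, Theorem 4.1 of the arXiv version]): For every $N$ and $\epsilon>0$ there are $\theta>0$ and integers $t,D$ with the following property. Suppose that $f_1,\dots,f_t:\mathbb Z_N^J\to\{0,1\}$ have means at least $\epsilon$, and that no coordinate has degree-$D$ influence above $\theta$ in two of them. Then all of them vanish identically on a random $\epsilon$-subcube with probability at most $\epsilon$.

*Step 1: A family of tests.* A *test* on a finite set $X$ is an $N$-tuple of pairwise disjoint subsets of $X$. A set $Y\subseteq X$ *passes* the test if it is disjoint from one of them. Given a list of tests, let $\phi(Y)$ be the fraction passed by $Y$, and let $\mu(Y)=|Y|/|X|$. We show that, for every small $\delta>0$, it is NP-hard to distinguish these two cases:

- **Yes:** some $Y$ has $\mu(Y)=1-1/N$ and $\phi(Y)\ge1-\delta$.
- **No:** every $Y$ has $\phi(Y)\le1-\mu(Y)+\delta$.

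Choose a positive rational $\epsilon\le\delta/(N+4)$, and take $\theta,t,D$ from Theorem 6. Choose $m$ so that any $m$ independent events with total probability at least $\epsilon m$ include $t$ occurring events with probability at least $1-\epsilon$. Chebyshev's inequality provides such an $m$. Put $B=mD/\theta$, and choose $\zeta$ with $m\zeta\le\epsilon$ and $m^2B^2\zeta\le\epsilon$.

Given a unique game, let $X=V'\times[m]\times\mathbb Z_N^J$. Draw a uniform $v\in V$, independent uniform edges $e_j=(v,v_j)$ for $j\in[m]$, and a random $\epsilon$-subcube $\mathcal Q$ with base point $x$. The resulting test consists of
$$X_k=\{(v_j,\,j,\,(z+k\mathbf 1)\circ\pi_{e_j}):j\in[m],\ z\in\mathcal Q\},\qquad k\in\mathbb Z_N,$$
where $(z\circ\pi)_a=z_{\pi(a)}$. These sets are disjoint because $\mathcal Q$ fixes at least one coordinate. Listing all outcomes of the random choices takes polynomial time.

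Suppose $\ell$ satisfies a fraction $1-\zeta$ of the edges. Take $Y=\{(v',j,z):z_{\ell(v')}\ne0\}$. With probability at least $1-m\zeta-\epsilon\ge1-\delta$, all sampled edges are satisfied and $\mathcal Q$ fixes coordinate $\ell(v)$. Then $X_k$ misses $Y$ for $k=-x_{\ell(v)}$. This is the Yes case.

Suppose instead that the value is at most $\zeta$, and fix any $Y$. Let $f_{v',j}(z)$ indicate whether $(v',j,z)\in Y$. Call $v$ *heavy* if the mean of $f_{v',j}$, averaged over $j$ and the edges $(v,v')$, is at least $2\epsilon$. By regularity, a fraction at least $\mu(Y)-2\epsilon$ of $V$ is heavy. For heavy $v$, the expected number of sampled functions $f_{v_j,j}$ with mean at least $\epsilon$ is at least $\epsilon m$. So there are $t$ such functions, except with probability $\epsilon$.

Let $\mathcal L(v')$ be the set of coordinates with degree-$D$ influence above $\theta$ in some $f_{v',j}$. Then $|\mathcal L(v')|\le B$. Two edges at $v$ *collide* if their sets $\pi_e(\mathcal L(v'))$ intersect. Let $p$ be the probability that two independent edges at a uniform $v$ collide.

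Label each $v'$ by a uniform element of $\mathcal L(v')$. Independently, label each $v$ by a uniform element of $\pi_e(\mathcal L(v'))$ for a uniform edge $e=(v,v')$. Use arbitrary labels for empty lists. This labeling satisfies an expected fraction at least $p/B^2$ of the edges, so $p\le B^2\zeta$. Hence some two of $e_1,\dots,e_m$ collide with probability at most $\epsilon$.

If there is no collision and $t$ sampled functions have mean at least $\epsilon$, apply Theorem 6 to those functions $z\mapsto f_{v_j,j}(z\circ\pi_{e_j})$. Each translate $\mathcal Q+k\mathbf 1$ is again a random $\epsilon$-subcube, so $Y$ passes with conditional probability at most $N\epsilon$. Altogether,
$$\phi(Y)\le\big(1-\mu(Y)+2\epsilon\big)+\epsilon+\epsilon+N\epsilon\le1-\mu(Y)+\delta.$$

*Step 2: A tree of tests.* Let $\mathcal T$ be the list of tests. The users are the pairs $(\sigma,\tau)$, where $\sigma\in X^s$, $0\le s<H$, and $\tau\in\mathcal T$. Such a user has weight $|X|^{-s}|\mathcal T|^{-1}$. Its $k$th class consists of all users whose string begins with $\sigma x$ for some $x$ in the $k$th set of $\tau$. This is a nested system of total weight $H$, and it has polynomial size for fixed $H$.

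Let $\nu_H$ be its largest admissible weight. Then $\nu_1=1$, and for $H\ge2$,
$$\nu_H=\max_{Y\subseteq X}\big[\phi(Y)+\mu(Y)\nu_{H-1}\big].$$
To see this, take an admissible set, and let $Y$ be the set of first letters of its nonempty strings. Its users with empty string correspond to tests passed by $Y$, and its part in each subtree is admissible. Conversely, the tests passed by $Y$ can be combined with any admissible sets in the subtrees indexed by $Y$.

In the Yes case, the recursion gives $\nu_H\ge(1-\delta)N\big(1-(1-1/N)^H\big)$. In the No case, $\nu_{H-1}\ge1$ gives $\nu_H\le\nu_{H-1}+\delta$, so $\nu_H\le1+H\delta$. Choose $H$ large and then $\delta$ small. ∎

### I. Proof of Theorem 3

Choose $\varepsilon$ with $(N-\varepsilon)/\alpha>1+\varepsilon$. Apply (6) to the systems of Lemma 5, with $P=L^M$ for a constant integer $M$. By Lemma 4, every resulting network is uniformly quasi-invertible.

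If $\nu\ge N-\varepsilon$, a design satisfying (8) has value at least
$$\big(M(N-\varepsilon)/\alpha-cH\big)\log L.$$
If $\nu\le1+\varepsilon$, every design has value at most
$$M(1+\varepsilon)\log L+H\log(1+9NL^2).$$
For large $M$, the first quantity exceeds the second by at least one for all $L\ge2$. Evaluating the returned design to constant precision then distinguishes the two cases. ∎

### J. Proof of Theorem 4

We use a lexicographic product, a standard way to amplify a gap. Put $n=N-1$, and take a $2$-fold nested system from Lemma 5, with largest admissible weight $\nu$. The new users are $n$-tuples $\mathbf i=(i_1,\dots,i_n)$ of old users, with product weights. Let $L$ be their number. Their total weight is $H^n$.

For $s\in[n]$ and $k\in\{1,2\}$, let $K^s_{\mathbf ik}$ consist of the tuples $\mathbf j$ that agree with $\mathbf i$ before position $s$ and have $j_s\in K_{i_sk}$. For fixed $\mathbf i$, these sets are disjoint. Number the antennas $0,\dots,n$, put $g=3NL$, and define
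$$\mathbf h_{\mathbf{ii}}=g\mathbf e_0,\qquad\mathbf h_{\mathbf{ji}}=\mathbf e_s\ \ (\mathbf j\in K^s_{\mathbf i1}),\qquad\mathbf h_{\mathbf{ji}}=\mathbf e_0-\mathbf e_s\ \ (\mathbf j\in K^s_{\mathbf i2}).$$
All other channels are zero.

Let $Q_{sk}$ be the total power in $K^s_{\mathbf ik}$. For the beam $(1,x_1,\dots,x_n)/g$, the SINR denominator of user $\mathbf i$ is
$$g^{-2}\Big(1+\sum_s\big[(1+Q_{s1})|x_s|^2+Q_{s2}|1-x_s|^2\big]\Big).\tag{17}$$
The LMMSE beam therefore has $x_s=Q_{s2}/(1+Q_{s1}+Q_{s2})\in[0,1]$. For a common power vector, $x_s$ depends on $\mathbf i$ only through $i_1,\dots,i_s$.

*Quasi-invertibility.* We have $c_{\mathbf{ij}}\le g^{-2}\le c_{\mathbf i0}\le Ng^{-2}\le1/(6L)$. Suppose $c_{\mathbf{ij}}c_{\mathbf{jk}}>0$. Let $\mathbf i,\mathbf j$ first differ at position $s$, and let $\mathbf j,\mathbf k$ first differ at position $s'$.

- If $s\le s'$, then $k_s$ equals $j_s$ or lies in a class of $j_s$. Hence $\mathbf h_{\mathbf{ki}}=\mathbf h_{\mathbf{ji}}$, and $c_{\mathbf{ik}}=c_{\mathbf{ij}}$.
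- If $s>s'$, then $\mathbf i$ and $\mathbf j$ agree through position $s'$. They have the same $x_{s'}$, and $\mathbf h_{\mathbf{ki}}=\mathbf h_{\mathbf{kj}}$. Hence $c_{\mathbf{ik}}=c_{\mathbf{jk}}$.

By Lemma 3, the network is synchronously quasi-invertible for $P\ge1$.

*Optimal value.* Call a set $A$ of tuples admissible if, for each $\mathbf i\in A$ and each $s$, it misses $K^s_{\mathbf i1}$ or $K^s_{\mathbf i2}$. The largest admissible weight is $\nu^n$. Indeed, a Cartesian power of an admissible set is admissible. Conversely, the first-coordinate projection of an admissible set is admissible, and so is each fiber, which gives the upper bound by induction.

Put $b_{\mathbf i}=1+\max_s\min\{Q_{s1},Q_{s2}\}$. The minimum of the $s$th bracket in (17) lies between $\frac12\min\{1+Q_{s1},Q_{s2}\}$ and $\min\{1+Q_{s1},Q_{s2}\}$. Therefore
$$b_{\mathbf i}/2\le g^2E_{\mathbf i}(\mathbf q)\le Nb_{\mathbf i}.$$
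Giving power $P/L$ to each member of an admissible set gives each member an SINR of at least $P$. For any powers, the sets $\{\mathbf i:b_{\mathbf i}\le t<q_{\mathbf i}\}$ are admissible, so the integration in (16) applies. We obtain
$$\nu^n\log P\le R^\star\le\nu^n\log P+H^n\log(1+2g^2).$$

Choose $\varepsilon$ with $(2-\varepsilon)^n/\alpha>(1+\varepsilon)^n$, and conclude as in Appendix I. ∎

### K. Proof of Theorem 5

*Part 1.* With matched filters, serving one user attains $\max_iw_i\log(1+P\|\mathbf h_{ii}\|^2)$, which is at least $R^\star/L$. Neither step of the iteration decreases the objective.

*Part 2.* Let $w_1=1+\eta$ and $w_i=1$ for $i\ge2$, so that $W=L+\eta$. Put
$$T=L/\eta,\qquad\epsilon=(24TL)^{-W/\eta},\qquad g=3L/\epsilon.$$
Note that $T\ge2$ and $\epsilon\le1/(2\sqrt T)$. Take $P\ge2L$ and
$$\mathbf h_{ii}=g(1,\epsilon)^\top,\qquad\mathbf h_{ji}=(1,0)^\top\ \ (j>i),\qquad\mathbf h_{ji}=\mathbf 0\ \ (j<i).$$

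Write $Q_i=\sum_{j>i}q_j$ for $0\le i\le L$. A beam with direction $(1,x_i)$ gives the SINR
$$\frac{g^2|1+\epsilon x_i|^2q_i}{1+|x_i|^2+Q_i},$$
and the LMMSE beam has $x_i=\epsilon(1+Q_i)$.

Let $\mathcal B$ be the set of beamformers with $1+|x_i|^2\le T$ for all $i$. It contains the matched filters. For an isotropic beam in $\mathbb C^2$, the quantity $1/(1+|x_i|^2)$ is uniform on $[0,1]$. So $\mathcal B$ has probability at least $1-L/T=1-\eta$.

*Quasi-invertibility.* The normalized beam has $c_{i0}=(1+|x_i|^2)/(g^2|1+\epsilon x_i|^2)$. This is at most $(g\epsilon)^{-2}\le1/(6L)$, both for $x_i\ge0$ and on $\mathcal B$. The gains $c_{ij}$ are equal for $j>i$, vanish for $1\le j\le i$, and are at most $c_{i0}$. By Lemma 3, the network is uniformly quasi-invertible, and every element of $\mathcal B$ is quasi-invertible.

*Invariance of $\mathcal B$.* On $\mathcal B$, the SINR of user $i$ lies between $g^2q_i/(4T(1+Q_i))$ and $3g^2q_i/(1+Q_i)$. Thus
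$$r_i\le\log(3g^2)+\log\frac{1+Q_{i-1}}{1+Q_i}.$$
The sum telescopes, so every feasible $\mathbf q$ satisfies
$$\mathbf w^\top\mathbf r\le W\log(3g^2)+(1+\eta)\log(1+P)-\eta\log(1+Q_1).\tag{18}$$
On the other hand, the powers $q_1=P-L+1\ge(1+P)/2$ and $q_2=\dots=q_L=1$ give
$$\mathbf w^\top\mathbf r\ge W\log\frac{g^2}{8TL}+(1+\eta)\log(1+P).$$
Comparing the two bounds, every maximizer has $1+Q_1\le(24TL)^{W/\eta}=1/\epsilon$. The next beams have $0<x_i\le1$ and so lie in $\mathcal B$.

*The ratio.* By (18), every iterate has $R(\mathbf U^{(n)})\le(1+\eta)\log(1+P)+W\log(3g^2)$. The beam direction $(0,1)$ removes all interference, so equal powers give $R^\star\ge W\log(g^2\epsilon^2P/L)\ge L\log P$. Since $g$ does not depend on $P$, the claim follows for large $P$. ∎

## References

[1] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

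[2] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[3] L. Liu, R. Zhang, and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," arXiv:1202.2231, 2012.

[4] C. W. Tan, M. Chiang, and R. Srikant, "Maximizing sum rate and minimizing MSE on multiuser downlink: Optimality, fast algorithms and equivalence via max-min SINR," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

[5] L. Zheng and C. W. Tan, "Maximizing sum rates in cognitive radio networks: Convex relaxation and global optimization algorithms," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[6] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

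[7] C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, "On the optimality of treating interference as noise," arXiv:1305.4610, 2013.

[8] X. Yi and G. Caire, "Optimality of treating interference as noise: A combinatorial perspective," arXiv:1504.00041, 2015.

[9] I-W. Lai, L. Zheng, C.-H. Lee, and C. W. Tan, "Beamforming duality and algorithms for weighted sum rate maximization in cognitive radio networks," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 5, 2015.

[10] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. ACM STOC*, 2002.

[11] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[12] B. Song, R. L. Cruz, and B. D. Rao, "Network duality for multiuser MIMO beamforming networks and applications," *IEEE Trans. Commun.*, vol. 55, no. 3, 2007.

[13] C. R. Johnson and R. L. Smith, "Path product matrices," *Linear and Multilinear Algebra*, vol. 46, 1999.

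[14] N. Bansal and S. Khot, "Optimal long code test with one free bit," in *Proc. IEEE FOCS*, 2009.

[15] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory of Computing*, vol. 9, 2013; arXiv:1206.3408.

[16] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemporary Mathematics*, vol. 280, 2001.

[17] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, vol. 171, no. 1, 2010.
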